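# A short proof of the FDR bound for the structure-adaptive Benjamini-Hochberg algorithm, and its exact range of validity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The structure-adaptive Benjamini-Hochberg algorithm (SABHA) learns weights from the p-values above a threshold $\tau$. The main theorem of Li and Barber states that, for independent super-uniform nulls, its false discovery rate (FDR) is at most $\alpha(1+\mathrm{Rad}/(1-\tau))$, where $\mathrm{Rad}$ is the Rademacher complexity of the class of weights. We show that this is false as stated: in one example the bound is at most $0.13$ and the FDR exceeds $0.86$. We then give a short, self-contained proof of the same inequality, with the same constant, for every null distribution for which it is true. These are exactly the distributions with $\Pr(P\le t\mid P\le\tau)\le t/(1-\tau)$ for all $t\le\tau$. The uniform distribution qualifies if and only if $\tau\ge1/2$. For every other null distribution, the same proof gives the best possible replacement for the constant $1/(1-\tau)$.

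## 1 Introduction

When many hypotheses are tested together, power can be gained by giving more weight to the parts of the list where signals seem to be common. If the weights are learned from the p-values under test, they may also follow the noise. Li and Barber [8] proposed to measure this overfitting by Rademacher complexity. For their procedure SABHA, with weights chosen from a class $\mathcal Q_{\rm inv}$, their main theorem [8, Theorem 1] asserts that

$$\mathrm{FDR}\le\alpha\left(1+\frac{\mathrm{Rad}(\mathcal Q_{\rm inv})}{1-\tau}\right)\tag{1}$$

whenever the null p-values are independent and super-uniform. (Statements and numbering refer to the arXiv version of [8] dated September 13, 2017. We have not compared it with the journal text.)

Our aim is a simpler proof of (1). We cannot prove it in the stated generality, because there are counterexamples, even with exactly uniform nulls. Instead, we identify the null distributions for which (1) holds, and prove it for all of them. The proof consists of the classical leave-one-out argument and one identity, which expresses the effect of a null p-value on its own weight as a correlation with a Rademacher sign. It uses no result from [8].

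**Outline** Section 2 recalls related work and the procedure. Section 3 states the bound and its converse, and Section 4 applies the bound to common null distributions and weighting rules. Section 5 contains the proofs, and Section 6 compares the argument with the original.

## 2 Method

### 2.1 Background: adaptive weights and FDR control

Let $P=(P_1,\dots,P_n)\in[0,1]^n$ be the p-values and let $\mathcal H_0\subseteq[n]$ be the fixed set of nulls. Following Benjamini and Hochberg [1], $\mathrm{FDR}=\mathbb E[\mathrm{FDP}]$, where the FDP is the fraction of rejections that lie in $\mathcal H_0$, or zero if there are no rejections. We write $P_{i\to0}$ for $P$ with its $i$th entry set to zero.

**Leave-one-out arguments** Comparing a procedure's output at $P$ and at $P_{i\to0}$ is a standard technique; see Ferreira and Zwinderman [5]. Benjamini et al. [2] and Blanchard and Roquain [3, Theorem 11] use it when the proportion of nulls is estimated. Ignatiadis et al. [7] develop it for hypothesis-specific weights, in the language of compound e-values. Ignatiadis and Huber [6] work with censored p-values, as SABHA does, but prevent overfitting by splitting the hypotheses into folds. The first step of our proof is this standard argument, which also appears in [8]. We know of no argument for (1) other than the one in [8], and of no earlier counterexample.

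**Conditioning on a small p-value** Zhao et al. [10] call a valid p-value *uniformly valid* if, for each threshold $\tau$, the ratio $P_i/\tau$ is super-uniform given $P_i\le\tau$. They and Ellis et al. [4] use conditions of this kind to justify discarding large p-values. Our condition (5) below is a version of theirs at a single threshold, with a free constant.

### 2.2 The structure-adaptive Benjamini-Hochberg procedure

It is convenient to work with the weights $x_i=1/\widehat q_i\ge1$, where $\widehat q_i$ is the estimated null probability of [8].

**Definition 1** (SABHA [8]). *Given $\alpha\in[0,1]$, $\tau\in(0,1)$ and weights $x_1,\dots,x_n$, let*

$$R(k)=\left\{i:P_i\le\frac{\alpha x_ik}{n}\wedge\tau\right\},\qquad \widehat k=\max\{k\in\{0,\dots,n\}:|R(k)|\ge k\}.$$

*The procedure rejects the hypotheses in $R(\widehat k)$.*

The sets $R(k)$ increase with $k$, so the maximality of $\widehat k$ gives $|R(\widehat k)|=\widehat k$.

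## 3 False discovery control results

We begin with the hypotheses of [8, Theorem 1]. Fix a class $\mathcal Q_{\rm inv}\subseteq[1,\infty)^n$ containing $\mathbf 1_n=(1,\dots,1)$. The weights are given by a measurable rule $x:[0,1]^n\to\mathcal Q_{\rm inv}$ such that, for every $P$,

$$\sum_{i=1}^n x_i(P)\,\mathbb 1\{P_i>\tau\}\le n(1-\tau)\quad\text{or}\quad x(P)=\mathbf 1_n,\tag{2}$$

and

$$x(P)\text{ is a function of }\big(P_i\,\mathbb 1\{P_i>\tau\}\big)_{i\in[n]}.\tag{3}$$

The assumption on the data is:

$$\begin{gathered}\text{the null p-values are independent of each other and of the vector of non-nulls,}\\ \text{and }\Pr(P_i\le t)\le t\text{ for all }i\in\mathcal H_0\text{ and }t\in[0,1].\end{gathered}\tag{4}$$

For a vector $\xi$ of independent uniform signs, set

$$\mathrm{Rad}(\mathcal Q_{\rm inv})=\frac1n\,\mathbb E\Big[\sup_{y\in\mathcal Q_{\rm inv}}|\langle y,\xi\rangle|\Big].$$

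We take this to be finite, since otherwise the bounds are vacuous. The event $\xi=\mathbf 1_n$ then shows that $\mathcal Q_{\rm inv}$ is bounded.

### 3.1 FDR control under independence

**Theorem 1.** *Assume (2), (3) and (4). Let $C\ge1/(1-\tau)$ be any constant such that*

$$\Pr(P_i\le t)\le Ct\cdot\Pr(P_i\le\tau)\quad\text{for all }i\in\mathcal H_0\text{ and }t\in[0,\tau].\tag{5}$$

*Then SABHA satisfies*

$$\mathrm{FDR}\le\alpha\big(1+C\cdot\mathrm{Rad}(\mathcal Q_{\rm inv})\big).$$

The case $C=1/(1-\tau)$ is (1). Some finite $C$ is always available: by (4), condition (5) holds once $C\ge1/\Pr(P_i\le\tau)$ for each null with $\Pr(P_i\le\tau)>0$. Thus Theorem 1 gives a bound in every setting covered by the hypotheses of [8, Theorem 1].

### 3.2 Necessity of the condition

Our second result shows that (5) cannot be relaxed for any null distribution.

**Theorem 2.** *Fix $\tau\in(0,1)$, $C>0$, and the distribution function $F$ of a super-uniform p-value. Suppose that $F(t)>Ct\,F(\tau)$ for some $t\in(0,\tau]$. Then there is an instance of (2), (3) and (4), in which every null has distribution $F$, such that*

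$$\mathrm{FDR}>\alpha\big(1+C\cdot\mathrm{Rad}(\mathcal Q_{\rm inv})\big).$$

Together, the two theorems describe the range of validity of (1).

**Corollary 1.** *Fix $\tau\in(0,1)$ and a family $\mathcal F$ of super-uniform distributions. The bound (1) holds in every instance of (2), (3) and (4) with null distributions in $\mathcal F$ if and only if*

$$F(t)\le\frac{t\,F(\tau)}{1-\tau}\quad\text{for all }F\in\mathcal F\text{ and }t\in[0,\tau].$$

*When this fails, the smallest constant that can replace $1/(1-\tau)$ is the supremum, possibly infinite, of $F(t)/(tF(\tau))$ over $t\in(0,\tau]$ and $F\in\mathcal F$ with $F(\tau)>0$.*

The failure can be large at moderate $n$. Both of the following examples satisfy every hypothesis of [8, Theorem 1], and both are verified in Section 5.2.

| Null distribution | $n$ | $\tau$ | $\alpha$ | Right side of (1) | FDR |
|---|---|---|---|---|---|
| Uniform on $[0,1]$ | 100 | 0.1 | 0.05 | $\le1/6$ | $>0.999$ |
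| $0.01$ with probability $0.01$, otherwise $1$ | 400 | 0.5 | 0.1 | $\le0.13$ | $>0.86$ |

**The gap in the original argument** Section 5.2.1 of [8] conditions on $P_{i\to0}$ and, in its display (22), treats $\widehat q_i$ as fixed. However, $\widehat q_i(P)$ is guaranteed to equal $\widehat q_i(P_{i\to0})$ only when $P_i\le\tau$. The resulting claim that "Term 2" has nonpositive expectation is equivalent to

$$\mathrm{FDR}\le\frac\alpha n\sum_{i\in\mathcal H_0}\mathbb E[x_i(P)].$$

In the second example, the right side is below $0.06$. The valid inequality has $x_i(P_{i\to0})$ in place of $x_i(P)$.

## 4 Applications to specific types of nulls and weights

### 4.1 Uniform and uniformly valid nulls

If the nulls are uniformly valid, and in particular if they are uniform, then (5) holds for all $C\ge1/\tau$. This includes one-sided z-tests with nonpositive null means [10, Proposition 2]. Theorem 1 gives

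$$\mathrm{FDR}\le\alpha\left(1+\frac{\mathrm{Rad}(\mathcal Q_{\rm inv})}{\tau\wedge(1-\tau)}\right).\tag{6}$$

For $\tau\ge1/2$, which includes the threshold used in all the experiments of [8], this is exactly (1). For $\tau<1/2$, Corollary 1 shows that the constant $1/\tau$ cannot be lowered.

### 4.2 Discrete nulls

An exact discrete p-value has $\Pr(P_i\le s)=s$ at each attainable value $s$. If $\tau$ is attainable for every null, then (5) again holds for all $C\ge1/\tau$, and (6) follows.

### 4.3 Monotone weights

Super-uniformity alone is enough if increasing a p-value never increases a weight.

**Corollary 2.** *Assume (2), (3) and (4), and suppose that each $x_i(P)$ is nonincreasing in each coordinate of $P$. Then (6) holds. In particular, (1) holds if $\tau\ge1/2$.*

This covers Storey's estimator [9], truncated to $[\epsilon,1]$. It also covers the step-function rule for ordered testing in [8, Section 4.1], since increasing a p-value can only move the step earlier.

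## 5 Proof of false discovery control

### 5.1 Proof of the FDR bound (Theorem 1)

Let $p_i=\Pr(P_i\le\tau)$. A null with $p_i=0$ is almost surely not rejected, so we may relabel it as a non-null. Hence $0<p_i\le\tau$ for all $i\in\mathcal H_0$. Set $r_i=1\wedge Cp_i$. By (4) and (5),

$$\Pr(P_i\le t\wedge\tau)\le r_it\quad\text{for all }i\in\mathcal H_0\text{ and }t\ge0.\tag{7}$$

**Step 1: leaving one out** Let $k_i\ge1$ be the number of rejections on the input $P_{i\to0}$. Suppose that $i$ is rejected on the input $P$. Then $P_i\le\tau$, so $x(P)=x(P_{i\to0})$ by (3). For every $k\ge\widehat k$, the set $R(k)$ already contains $i$, so it is unchanged when $P_i$ is set to zero. Therefore $k_i=\widehat k$. Since a null $P_i$ is independent of $P_{i\to0}$, (7) gives

$$\mathrm{FDR}\le\sum_{i\in\mathcal H_0}\mathbb E\left[\frac1{k_i}\mathbb 1\left\{P_i\le\frac{\alpha\,x_i(P_{i\to0})\,k_i}{n}\wedge\tau\right\}\right]\le\frac\alpha n\sum_{i\in\mathcal H_0}r_i\,\mathbb E[x_i(P_{i\to0})].\tag{8}$$

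**Step 2: moving a p-value across the threshold** For each null $i$, use a fresh independent coin to draw a sign $\xi_i\in\{\pm1\}$ with

$$\mathbb E[\xi_i\mid P]=\frac{r_i}{C}\left(\frac{\mathbb 1\{P_i\le\tau\}}{p_i}-\frac{\mathbb 1\{P_i>\tau\}}{1-p_i}\right).$$

This is possible because $r_i\le Cp_i$ and $r_i\le1\le C(1-p_i)$, so the right side lies in $[-1,1]$. For each non-null $i$, let $\xi_i$ be an independent fair sign. Every sign has mean zero, and a null's sign depends only on its own p-value and coin. By (4), $\xi$ is therefore a vector of independent uniform signs. By construction, for each null $i$ and each bounded function $W$ of $P$,

$$r_i\,\mathbb E[W\mid P_i\le\tau]=r_i\,\mathbb E[W\mid P_i>\tau]+C\,\mathbb E[W\xi_i].\tag{9}$$

Let $A$ be the event that at most $n(1-\tau)$ p-values exceed $\tau$, and let $w=x(P)\mathbb 1_A$. On $A$, the inequality in (2) holds, even if $x(P)=\mathbf 1_n$. On $A^c$ it fails, because all weights are at least one, so $x(P)=\mathbf 1_n$. Thus

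$$x_i(P)=w_i+\mathbb 1_{A^c},\qquad\sum_{i=1}^n\frac{w_i\mathbb 1\{P_i>\tau\}}{1-\tau}\le n\,\mathbb 1_A.\tag{10}$$

Fix a null $i$. By (3) and independence, $\mathbb E[x_i(P_{i\to0})]=\mathbb E[x_i(P)\mid P_i\le\tau]$. Also $\Pr(A^c\mid P_i\le\tau)\le\Pr(A^c)$, since the conditioning simply removes $P_i$ from the count that defines $A$. Applying (9) to $W=w_i$, and using $r_i\le1$ and $1-p_i\ge1-\tau$, we obtain

$$r_i\,\mathbb E[x_i(P_{i\to0})]\le\Pr(A^c)+\mathbb E\left[\frac{w_i\mathbb 1\{P_i>\tau\}}{1-\tau}\right]+C\,\mathbb E[w_i\xi_i].$$

Now sum over the nulls, using (10) and the fact that $\mathbb E[w_i\xi_i]=0$ for non-nulls:

$$\sum_{i\in\mathcal H_0}r_i\,\mathbb E[x_i(P_{i\to0})]\le n\Pr(A^c)+n\Pr(A)+C\,\mathbb E\langle w,\xi\rangle\le n\big(1+C\cdot\mathrm{Rad}(\mathcal Q_{\rm inv})\big).\tag{11}$$

The last step holds because $w\in\mathcal Q_{\rm inv}\cup\{0\}$. Substituting (11) into (8) proves the theorem. $\square$

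### 5.2 Proof of necessity (Theorem 2)

The construction puts one large weight on a p-value that is known to lie below $\tau$. Take $\alpha\in(0,\tau)$ and $n\ge\alpha/t$, and set

$$L=\frac{nt}{\alpha}\ge1,\qquad\mathcal Q_{\rm inv}=\{\mathbf 1_n\}\cup\{\mathbf 1_n+(L-1)e_j:j\in[n]\},$$

where $e_j$ is the $j$th coordinate vector. Since $\mathbb E|\sum_i\xi_i|\le\sqrt n$,

$$\mathrm{Rad}(\mathcal Q_{\rm inv})\le\frac{\sqrt n+L}{n}=\frac1{\sqrt n}+\frac t\alpha.\tag{12}$$

Let $A$ be the event defined in Section 5.1. On $A$, some p-value is at most $\tau$. Let $J$ be the first such index, and set $x(P)=\mathbf 1_n+(L-1)e_J$. On $A^c$, set $x(P)=\mathbf 1_n$. This rule uses only the indicators $\mathbb 1\{P_i>\tau\}$, so it satisfies (3). It gives weight one to every p-value above $\tau$, so it satisfies (2).

Let $m=\lfloor n(1-\tau)\rfloor$. Take $P_1,\dots,P_m$ to be independent nulls with distribution $F$, and let the remaining p-values be non-nulls equal to $\tau$. Then (4) holds, and $A$ always occurs.

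Suppose that $J\le m$ and $P_J\le t$. The threshold for $P_J$ at $k=1$ is $(\alpha L/n)\wedge\tau=t$, so the null $J$ is rejected. Each non-null has weight one, and hence a threshold of at most $\alpha<\tau$, so no non-null is rejected. The FDP is therefore one on this event, and

$$\mathrm{FDR}\ge\sum_{j=1}^m(1-F(\tau))^{j-1}F(t)=\frac{F(t)}{F(\tau)}\Big(1-(1-F(\tau))^m\Big).\tag{13}$$

Here $F(\tau)\ge F(t)>0$ by hypothesis. Now choose $\alpha<F(t)/F(\tau)-Ct$ and let $n\to\infty$. The right side of (13) tends to $F(t)/F(\tau)$, while (12) gives

$$\limsup_{n\to\infty}\ \alpha\big(1+C\cdot\mathrm{Rad}(\mathcal Q_{\rm inv})\big)\le\alpha+Ct<\frac{F(t)}{F(\tau)}.$$

Any sufficiently large $n$ gives the required instance. $\square$

**The two examples** For the first row of the table, take $t=0.1$. Then (12) gives $\mathrm{Rad}(\mathcal Q_{\rm inv})\le2.1$, so the right side of (1) is at most $0.05(1+2.1/0.9)=1/6$. By (13), $\mathrm{FDR}\ge1-0.9^{90}>0.999$.

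For the second row, take $t=0.01$, so that $L=40$. Then $\mathrm{Rad}(\mathcal Q_{\rm inv})\le0.15$, so the right side of (1) is at most $0.13$. By (13), $\mathrm{FDR}\ge1-0.99^{200}>0.86$. The null weights sum to at most $239$, and $0.1\cdot239/400<0.06$, as claimed in Section 3.2.

### 5.3 Proof for monotone weights (Corollary 2)

Step 1 uses $r_i$ only through (7), which holds with $r_i=1$ for any super-uniform null. Hence

$$\mathrm{FDR}\le\frac\alpha n\sum_{i\in\mathcal H_0}\mathbb E[x_i(P_{i\to0})].$$

Write each null as $P_j=F_j^{-1}(U_j)$, where $F_j^{-1}$ is its quantile function and the $U_j$ are independent uniform variables, independent of the non-nulls. Super-uniformity gives $U_j\le P_j$. By monotonicity, replacing every null $P_j$ by $U_j$ can only increase the sum above. For uniform nulls, (11) applies with $C=1/(\tau\wedge(1-\tau))$ and $r_i=1$, which gives (6). $\square$

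## 6 Discussion

The argument in [8] splits the FDP into two error terms. It treats one by leaving one out. It bounds the other by an empirical process, for which it introduces a "cube complexity" and proves a comparison with Rademacher complexity. In Section 5.1, the identity (9) replaces the decomposition, the auxiliary complexity and the comparison lemma, and a supremum is taken only in the last inequality. The idea of rounding a bounded variable to a random sign is taken from the proof of [8, Lemma 4]. What is new is the choice of biases, which makes the correlation with $\xi_i$ measure exactly the expected change in a weight as $P_i$ crosses $\tau$. These signs exist when $C$ is large enough on both sides of the threshold: $C\ge1/(1-\tau)$ suffices above $\tau$, and (5) suffices below it.

Li and Barber's conclusion, that Rademacher complexity controls the cost of learning the weights, holds with their constant for uniform nulls and $\tau\ge1/2$. For smaller thresholds, or for discrete nulls that rarely fall below $\tau$, the constant must be adjusted as in Corollary 1. Their separate bound for dependent p-values [8, Theorem 2] is not addressed here.
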